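\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bZ}{\bm{Z}}
\newcommand{\bz}{\bm{z}}
\newcommand{\by}{\bm{y}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf An Elementary Proof of the Long-Run Rate Theorem for Mixture Point Processes with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the limit theorem of Zheng, Kottas, and Sans\'o for stationary mixture transition distribution point processes. The theorem identifies the long-run event rate, almost surely, with the reciprocal of the mean time between events. Its original proof goes through geometric ergodicity of a Markov chain. Ours counts the times at which a sequence of partial sums reaches a level that it does not later exceed, and combines this count with a truncation of the transition density. It uses no ergodic theorem, no law of large numbers, and no invariant distribution for the chain. It also needs fewer assumptions. The drift condition, continuity, equality of the mixture components, and finiteness of the mean are all removed, and only one active component has to be positive. We illustrate the result with the scaled-Lomax and Burr models.
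\end{abstract}

\section{Introduction}

A temporal point process records the times at which random events take place, and one of its basic summaries is the number of events per unit time over a long window. Write $N(t)$ for the number of events up to time $t$, and call the gaps between consecutive events durations. When the durations are independent with a common distribution of mean $\mu$, the strong law of large numbers gives $N(t)/t\to1/\mu$ almost surely \citep{resnick}. When the process has memory, a common distribution for the durations is no longer enough. This article provides an elementary proof of the same limit for a class of point processes with high-order memory.

Markov models for durations go back to \citet{wold}. Mixture transition distribution (MTD) models \citep{raftery,le} allow dependence on $L$ lags by mixing $L$ first-order transition densities, and \citet{zks22} show how to choose those densities so that every term of the series has a prescribed marginal distribution. \citet{zks24} use such series as durations to define MTD point processes (MTDPPs). Theorem~1 in the revised version of their article, which is the version we refer to throughout, states that $N(t)/t\to1/\mu$ almost surely if $\mu$ is finite and all lags share a positive, continuous transition density that satisfies a geometric drift condition. Their proof studies the Markov chain formed by the last $L$ durations. Following \citet{kalliovirta}, they show that it is irreducible and aperiodic. They then verify the weak Feller and T-chain properties, build a Lyapunov function in $L$ variables, and apply the geometric ergodic theorem of \citet[Theorem 15.0.1]{mt} and the law of large numbers in \citet[Theorem 3]{tierney}.

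Shorter routes are known for Markov chains whose invariant distribution is given. \citet{ag} treat irreducible chains with a transition density, and \citet{forre} obtains the strong law without small sets or splitting. Both rely on Birkhoff's ergodic theorem. The MTD construction prescribes the distribution of a single duration, but it does not supply an invariant joint distribution for $L$ of them. To use these results, one would first have to produce such a distribution, for instance from the Feller property and the Krylov--Bogolyubov compactness argument.

A separate line of work gives short proofs of the classical strong law. \citet{curien} truncates the increments on one side and shows that a random walk with positive drift is bounded from below. \citet{chin21} starts from the fact that such a walk has a positive probability of never falling below its starting point. Related arguments for stationary sequences appear in \citet{fitz} and \citet{chin22}, and are close to the proof of the maximal ergodic theorem by \citet{garsia}. These proofs use invariance of the whole sequence under time shifts, which MTDPP durations need not have.

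Here we follow the plan of these last works, and show that it can be carried out directly on the MTDPP. The counting step, a version of the lemmas of \citet{riesz} and \citet{pliss}, needs only the common marginal distribution. In place of shift invariance we use one feature of the mixture: a duration and the lagged duration selected to generate it have a joint distribution that does not change with time. The proof consists of two short lemmas and their combination. Beyond the Markov property and basic integration theory, it uses only the $L^1$ form of L\'evy's zero--one law, whose proof we include. The drift condition and continuity play no role.

Section~\ref{sec:model} recalls the model, states the theorem, and gives two examples. Section~\ref{sec:summary} compares the two proofs. All proofs are given in full in the Supplementary Material that follows the references.

\section{Stationary MTD point processes}
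\label{sec:model}

Let $X_1,X_2,\ldots$ be durations with values in $(0,\infty)$. The event times are $t_n=X_1+\cdots+X_n$, and $N(t)$ is the number of $n\geq1$ with $t_n\leq t$.

\subsection{Conditional duration density}

Fix an order $L\geq1$ and weights $w_1,\dots,w_L\geq0$ that sum to one. For each lag $l$, let $f_l(u\,|\,v)$ be a measurable function on $(0,\infty)^2$ that is a probability density in $u$ for every $v$. The next definition is that of \citet{zks24}, written in terms of durations.

\begin{definition}\label{def:mtdpp}
The process $N(t)$ is an MTDPP if $X_1$ has a density and the density of $X_i$ given $X_1=x_1,\dots,X_{i-1}=x_{i-1}$ is
\begin{align}
&\sum_{l=1}^L w_l\,f_l(x_i\,|\,x_{i-l}), && i>L, \label{eq:late}\\
&\sum_{l=1}^{i-2} w_l\,f_l(x_i\,|\,x_{i-l})+\Big(1-\sum_{l=1}^{i-2}w_l\Big)f_{i-1}(x_i\,|\,x_1), && 2\leq i\leq L. \label{eq:early}
\end{align}
It is a stationary MTDPP with marginal density $f_X$ if, in addition, $X_1$ has density $f_X$ and each $f_l$ is the conditional density of $U_l$ given $V_l$, for a random vector $(U_l,V_l)$ whose two marginal densities equal $f_X$.
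\end{definition}

\subsection{Long-run rate}

The term stationary refers to the following property \citep{zks22,zks24}, which concerns one duration at a time.

\begin{prop}\label{prop:marginal}
In a stationary MTDPP, every duration $X_i$ has density $f_X$.
\end{prop}

Let $\mu=\int_0^\infty xf_X(x)\,dx\in(0,\infty]$, with the convention $1/\infty=0$.

\begin{theo}\label{theo:rate}
Let $N(t)$ be a stationary MTDPP. Suppose that, for at least one lag $l$ with $w_l>0$, we have $f_l(u\,|\,v)>0$ for all $u,v>0$. Then $N(t)/t\to1/\mu$ almost surely as $t\to\infty$.
\end{theo}

Theorem~1 of \citet{zks24} is the special case in which $\mu<\infty$, all $(U_l,V_l)$ are distributed as one vector $(U,V)$, the density $f_{U|V}$ is positive and continuous, and
\[
E[\tau(U)\,|\,V=v]\leq\beta\,\tau(v)+b\,\one_C(v)
\]
for a finite function $\tau\geq1$, a compact set $C$, and constants $\beta<1$ and $b<\infty$.

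The idea of the proof is as follows. It is enough to show that the sums $g(X_1)+\cdots+g(X_n)$ are bounded above whenever $g\geq-1$ and $E[g(X_1)]<0$. Such sums decrease linearly in mean, and they fall by at most one at each step. Hence, on average, a positive fraction of their values are not exceeded later. It follows that the sums are bounded above with positive probability, and positivity of the density then raises this probability to one.

\begin{remark}
Positivity cannot simply be omitted. Let $f_X$ be uniform on $(0,2)$, and let every $f_l(\cdot\,|\,v)$ be uniform on $(0,1)$ for $v\leq1$ and uniform on $(1,2)$ for $v>1$. All durations then stay in the interval that contains $X_1$. Thus $N(t)/t$ tends to $2$ or to $2/3$, although $1/\mu=1$.
\end{remark}

\subsection{Examples}

Both models below are constructed in \citet{zks24}. Their transition densities are positive, so Theorem~\ref{theo:rate} applies with nothing further to check.

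\paragraph{Example 1: Scaled-Lomax MTDPP.}
For $\alpha>1$ and $\phi>0$, each $f_l(\cdot\,|\,v)$ has survival function $\{1+u/(\alpha\phi+v)\}^{-\alpha}$, and $f_X$ has survival function $\{1+x/(\alpha\phi)\}^{-(\alpha-1)}$. The long-run rate is $\max\{\alpha-2,0\}/(\alpha\phi)$. The original theorem gives this for $\alpha>2$.

\paragraph{Example 2: Burr MTDPP.}
For $\gamma,\lambda>0$ and $\kappa>1$, each $f_l(\cdot\,|\,v)$ has survival function $\{1+u^\gamma/(\lambda^\gamma+v^\gamma)\}^{-\kappa}$, and $f_X$ has survival function $\{1+(x/\lambda)^\gamma\}^{-(\kappa-1)}$. If $\kappa>1+1/\gamma$, the long-run rate is the reciprocal of $\lambda(\kappa-1)B(\kappa-1-1/\gamma,\,1+1/\gamma)$, where $B$ is the beta function. Otherwise the rate is zero. \citet{zks24} verify their hypotheses for $\kappa>\max\{2,1+1/\gamma\}$, a range that leaves out the log-logistic model $\kappa=2$.

\section{Summary and discussion}
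\label{sec:summary}

We have obtained the long-run rate of a stationary MTDPP from a counting inequality and a truncation bound. The original proof first establishes stability of the chain of lagged durations, and then appeals to a law of large numbers for stable chains. Our argument avoids both stages, because the fixed distributions of the pairs $(U_l,V_l)$ already give the uniform control that is needed. In particular, the drift condition does not have to be carried from one lag to $L$ lags. That step of the original proof bounds $\sum_l w_l\one_C(r_l)$ by $\one_{C^L}(r_1,\dots,r_L)$, which, as written, does not cover vectors with only some coordinates in $C$.

Our argument is qualitative. It does not yield geometric ergodicity, which is an intermediate claim in the original proof and is not part of the theorem. Drift conditions remain the natural tool when convergence rates or central limit theorems are required.

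\clearpage

\begin{center}
\Large\bf Supplementary Material
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Theoretical results}

\subsection{Theorem 1}

Let $\sF_i=\sigma(X_1,\dots,X_i)$. For $i\geq L$, let $\bZ_i=(X_i,\dots,X_{i-L+1})$, which takes values in $\sS=(0,\infty)^L$. By \eqref{eq:late}, $\{\bZ_i\}$ is a time-homogeneous Markov chain. We write $\Pr_{\bz}$ for probabilities when this chain is started from $\bZ_L=\bz$. Under $\Pr_{\bz}$, the density of $\bZ_{2L}$ is
\begin{equation}\label{eq:positive}
p(\by\,|\,\bz)=\prod_{j=L+1}^{2L}\sum_{l=1}^L w_l\,f_l(x_j\,|\,x_{j-l})>0,
\end{equation}
where $\bz=(x_L,\dots,x_1)$ and $\by=(x_{2L},\dots,x_{L+1})$. The abbreviation a.e.\ refers to Lebesgue measure on $\sS$.

We will use L\'evy's zero--one law in the following form. For every $A\in\sigma(X_1,X_2,\dots)$,
\begin{equation}\label{eq:levy}
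E\big|\Pr(A\,|\,\sF_i)-\one_A\big|\to0\qquad\text{as } i\to\infty.
\end{equation}
Indeed, if $A'\in\sF_k$ and $i\geq k$, the left side is at most $2\Pr(A\triangle A')$. This bound can be made arbitrarily small, because the algebra $\bigcup_k\sF_k$ generates $\sigma(X_1,X_2,\dots)$.

\subsubsection{Lemmas}

The first lemma is deterministic, and is a form of the lemmas of \citet{riesz} and \citet{pliss}. Call $i\in\{0,\dots,n-1\}$ a \emph{peak} of the real sequence $s_0,\dots,s_n$ if $s_j\leq s_i$ for all $i<j\leq n$.

\begin{lemma}\label{lem:peaks}
If $s_0=0$ and $s_{i+1}\geq s_i-1$ for $0\leq i<n$, then the number of peaks is at least $-s_n$.
\end{lemma}

\begin{proof}
Let $M_i=\max\{s_i,\dots,s_n\}$. If $i$ is a peak, then $M_i-M_{i+1}\leq s_i-s_{i+1}\leq1$. Otherwise $M_i-M_{i+1}=0$. Summing over $i$, the number of peaks is at least $M_0-M_n\geq-s_n$.
\end{proof}

The second lemma takes the place of an invariant distribution for $\{\bZ_i\}$.

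\begin{lemma}\label{lem:uniform}
If $\varphi_m:\sS\to[0,1]$ are measurable and $\varphi_m\to0$ a.e., then $\sup_{i\geq2L}E[\varphi_m(\bZ_i)]\to0$ as $m\to\infty$.
\end{lemma}

\begin{proof}
For $j>L$, generate $X_j$ from the mixture \eqref{eq:late} in the usual way. That is, draw a lag $\ell_j$ with probabilities $w_1,\dots,w_L$, independently of all earlier durations and lags, and then draw $X_j$ from $f_{\ell_j}(\cdot\,|\,X_{j-\ell_j})$. For $K>0$, call step $j$ \emph{good} if
\[
f_{\ell_j}(X_j\,|\,X_{j-\ell_j})\leq Kf_X(X_j).
\]
Given $\ell_j=l$, the pair $(X_j,X_{j-l})$ is distributed as $(U_l,V_l)$, by Proposition~\ref{prop:marginal}. So every step fails to be good with the same probability
\[
\epsilon_K=\sum_{l=1}^L w_l\Pr\{f_l(U_l\,|\,V_l)>Kf_X(U_l)\},
\]
and $\epsilon_K\to0$ as $K\to\infty$, since $f_X(U_l)>0$ almost surely.

Given $\ell_j$ and all earlier durations and lags, the probability that step $j$ is good and $X_j$ lies in a Borel set $D$ is at most $K\int_Df_X(x)\,dx$. Apply this bound successively to the steps $j=i,i-1,\dots,i-L+1$, which are all good except with probability at most $L\epsilon_K$. For every $i\geq2L$, we get
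\[
E[\varphi_m(\bZ_i)]\leq L\epsilon_K+K^L\int_{\sS}\varphi_m(\bz)\,f_X(z_1)\cdots f_X(z_L)\,d\bz.
\]
Let $m\to\infty$, using dominated convergence, and then let $K\to\infty$.
\end{proof}

\subsubsection{Proof of Theorem 1}

Steps 1 and 2 show that partial sums with a negative mean increment are bounded above. The use of \eqref{eq:levy} in Step 2 is a standard device for Markov chains. Step 3 is the reduction used by \citet{curien}, followed by the usual inversion from renewal theory, with which \citet{zks24} also conclude.

\begin{proof}
Let $g\geq-1$ be a measurable function with $E[g(X_1)]=-\delta<0$. Put $S_0=0$, $S_n=g(X_1)+\cdots+g(X_n)$, and $A=\{\sup_nS_n<\infty\}$. Define
\[
h(\bz)=\Pr\nolimits_{\bz}(A),\qquad
h_m(\bz)=\Pr\nolimits_{\bz}(S_{L+k}\leq S_L\text{ for }k=1,\dots,m).
\]
The functions $h_m$ decrease to a limit that is at most $h$. Deleting finitely many terms from the sums does not affect $A$, so the Markov property gives
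\begin{equation}\label{eq:markov}
h(\bz)=\int_{\sS}h(\by)\,p(\by\,|\,\bz)\,d\by,\qquad
\Pr(A\,|\,\sF_i)=h(\bZ_i)\quad(i\geq L).
\end{equation}

\smallskip
\noindent\emph{Step 1: $h$ is positive everywhere.}
By Lemma~\ref{lem:peaks} and Proposition~\ref{prop:marginal}, the expected number of peaks of $S_0,\dots,S_n$ is at least $-E[S_n]=n\delta$. By the Markov property, an index $i$ with $2L\leq i\leq n-m$ is a peak with probability at most $E[h_m(\bZ_i)]$. There are at most $2L+m$ other indices, so
\[
n\delta\leq2L+m+n\sup_{i\geq2L}E[h_m(\bZ_i)].
\]
Dividing by $n$ and letting $n\to\infty$ shows that the supremum is at least $\delta$, for every $m$. By Lemma~\ref{lem:uniform}, $h_m$ cannot tend to zero a.e. Hence $h>0$ on a set of positive Lebesgue measure. By \eqref{eq:positive} and \eqref{eq:markov}, $h>0$ on all of $\sS$.

\smallskip
\noindent\emph{Step 2: $\Pr(A)=1$.}
By \eqref{eq:levy} and \eqref{eq:markov}, $h(\bZ_i)\to\one_A$ in $L^1$. Therefore, for every $m\geq1$,
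\[
1-\Pr(A)=\lim_{i\to\infty}E\big[\{1-h(\bZ_i)\}^m\big]\leq\sup_{i\geq2L}E\big[\{1-h(\bZ_i)\}^m\big].
\]
By Step 1, $(1-h)^m\to0$ pointwise, so the right side tends to zero by Lemma~\ref{lem:uniform}.

\smallskip
\noindent\emph{Step 3: the rate.}
If $\mu<r<\infty$, take $g(x)=x/r-1$. By Step 2, $t_n-nr=rS_n$ is almost surely bounded above, so $\limsup_nt_n/n\leq r$. If $0<r<\mu$, choose $a>0$ with $E[\min(X_1,a)]>r$, and take $g(x)=\{r-\min(x,a)\}/a$. By Step 2, $nr-t_n\leq aS_n$ is almost surely bounded above, so $\liminf_nt_n/n\geq r$. Letting $r$ range over the positive rationals gives $t_n/n\to\mu$ almost surely, whether or not $\mu$ is finite.

On this event $t_n\to\infty$, so $N(t)$ is finite. Also $N(t)\to\infty$, because each $t_n$ is finite. Dividing $t_{N(t)}\leq t<t_{N(t)+1}$ by $N(t)$ yields $t/N(t)\to\mu$, that is, $N(t)/t\to1/\mu$.
\end{proof}

\begin{remark}
The limit also holds for arbitrary fixed values of the first $L$ durations. Let $q(\bz)=\Pr_{\bz}(t_n/n\to\mu)$. We have shown that $E[q(\bZ_{2L})]=1$, and $\bZ_{2L}$ has a positive density by \eqref{eq:positive}, so $q=1$ a.e. As in \eqref{eq:markov}, $q(\bz)=\int_{\sS}q(\by)\,p(\by\,|\,\bz)\,d\by=1$ for every $\bz\in\sS$.
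\end{remark}

\subsection{Proof of Proposition 1}

\begin{proof}
We use induction, as in \citet{zks22}. The case $i=1$ is part of Definition~\ref{def:mtdpp}. Suppose that $X_1,\dots,X_{i-1}$ all have density $f_X$. Taking expectations in \eqref{eq:late} or \eqref{eq:early}, the density of $X_i$ is a convex combination of the functions $x\mapsto\int_0^\infty f_l(x\,|\,v)f_X(v)\,dv$. The $l$th of these is the marginal density of $U_l$, which is $f_X$.
\end{proof}

\end{document}
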